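\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,float,algorithm,algorithmic}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\N}{\mathcal N}
\newcommand{\T}{\top}
\newcommand{\ii}{\mathrm i}
\newcommand{\hb}{\widehat\beta}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\artanh}{artanh}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{Better One-Bit $p$-Values than Knockoffs Can Give}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Knockoff aggregation controls the false discovery rate across many linear models by counting votes, one per feature from each study. Its guarantee needs only that the votes on null features be independent fair coins. We ask whether knockoffs are the best source of such votes, and show that they are not. For any full-rank design with known noise level, we construct votes with exactly the same null symmetry by applying the Born rule of quantum mechanics to a function of the least-squares estimate. For weak signals, the signs of Barber--Cand\`es knockoffs reach a fraction $2/\pi$ of the Cram\'er--Rao bound on all votes. Ours asymptotically reach $0.80$ of it for i.i.d.\ Gaussian designs with $n=3p$, and all of it for one-factor designs. For strong signals, they violate a Bell-type inequality that all knockoffs obey, including nonlinear and data-adaptive ones. This gives a regime in which aggregation has power tending to one with the new votes and to zero with any knockoffs.
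\end{abstract}

\section{Introduction}
When several laboratories examine the same features but cannot pool their records, the simplest meta-analysis is a show of hands. Each laboratory says yes or no to each feature, and a coordinator counts. The counts support a guarantee on the false discovery rate (FDR) \cite{BH} if their joint null distribution is understood. In regression this is a real obstacle, because the estimated coefficients are correlated.

The knockoff filter of Barber and Cand\`es \cite{BC15} overcomes the obstacle: whatever the design, it produces signs that are independent fair coins on the null features. Su, Qian and Liu \cite{SQL} used these signs as votes. Their method, \emph{knockoff aggregation}, turns the counts into binomial $p$-values and controls the FDR in finite samples. Much has since been learned about optimizing knockoffs. Spector and Janson \cite{SJ} improved the choice of knockoff variables. For given knockoff variables, Katsevich and Ramdas \cite{KR} found the most powerful one-bit $p$-values, and Spector and Fithian \cite{SF} found asymptotically optimal statistics. Li and Fithian \cite{LF} showed that fixed-design knockoffs amount to adding Gaussian noise to the least-squares estimate until its coordinates are independent, and so bounded the power of every implementation.

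These works all optimize within the knockoff construction, but the coordinator never sees that construction. Any bits with the same null symmetry would serve. Their accuracy also matters more than in a single study, since a doubtful vote adds as much to the count as a confident one. It is therefore natural to ask \emph{how accurate a vote can be, and whether the best votes come from knockoffs}. To our knowledge, this question has not been considered.

\subsection{Problem Setup and Contributions}
Each of $m$ independent groups observes a linear model with the same $p$ features. Dropping the group index, write
\[
y=X\beta+z,\qquad z\sim\N(0,\sigma^2I_n),
\]
where $X$ is fixed and has full column rank. Throughout, $\sigma$ is known. Put
\[
G=X^\T X/\sigma^2,\qquad \Sigma=G^{-1},\qquad u=X^\T y/\sigma^2,\qquad \hb=\Sigma u\sim\N(\beta,\Sigma).
\]
A \emph{vote} is a randomized statistic $(\chi,W)\in\{-1,1\}^p\times\R_+^p$. The bits $\chi_j$ are counted, and $W$ is used only to order the features.

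\begin{definition}\label{def:valid}
A vote is valid if, for every $\beta$ and every $j$ with $\beta_j=0$, changing the sign of $\chi_j$ leaves the law of $(\chi,W)$ under $\P_\beta$ unchanged.
\end{definition}

This is the property in Lemma 2.1 of \cite{SQL}. We measure accuracy by the \emph{bias} $b_j(\beta)=\E_\beta\chi_j$ and by its \emph{slope} $c_j=\partial_jb_j(0)$. The number of groups needed to detect a weak effect is proportional to $1/c_j^2$. Barber--Cand\`es knockoffs are indexed by a vector $d$ in the set
\[
\mathcal D=\{d\in\R_+^p:\diag(d)\preceq G\},\qquad\text{and we write}\quad \delta(d)=\max_jd_j\Sigma_{jj}\le1 .
\]
For the choice $d_j\equiv\lambda_{\min}(G)$, the number $\delta(d)$ is small when the top eigenvalue of $\Sigma$ is large compared with its diagonal.

Our main contribution is a new family of valid votes (Theorem~\ref{thm:valid}). It improves on knockoffs in three ways.

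First, the squared slopes of Barber--Cand\`es votes fill out the set $\frac2\pi\mathcal D$, while those of any valid vote lie in $\mathcal D$. We beat the factor $2/\pi$ whenever $\diag(d)\prec G$, and we reach $(1-\sqrt{2\delta(d)})\,d$ for every $d\in\mathcal D$ (Theorem~\ref{thm:slope}). This determines the best possible slopes as $\delta(d)\to0$.

Second, with $x=\sqrt{d_j}|\beta_j|$, the bias of a Barber--Cand\`es vote is at most $2\Phi(x)-1$. We obtain $\sin(\min\{x,\pi/2\})$, with an error of at most $4\delta(d)^{1/3}$ for all $\beta$ and in any dimension (Theorem~\ref{thm:sine}).

Third, no knockoff construction can produce this sine curve, even with nonlinear knockoffs or knowledge of $\beta$. The difference can take the power of aggregation from zero to one (Theorem~\ref{thm:sep}).

\section{Preliminaries}
We first recall the coordinator's rule. Let $N_j$ be the number of groups with $\chi^i_j=1$, and let $P_j=2^{-m}\sum_{l\ge N_j}\binom ml$. Order the features by decreasing values of a function $\Gamma(W^1_j,\dots,W^m_j)$, breaking ties by index. Let $\Omega$ be non-increasing on $[0,1]$ and continuous at both ends, with $\Omega(0)=1$ and $\Omega(1)=0$, and put $\bar\Omega=\int_0^1\Omega$. Let $\widehat k$ be the largest $K$ such that, in this order,
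\begin{equation}\label{eq:stop}
1+\sum_{j\le K}\bigl(1-\Omega(P_{(j)})\bigr)\le q\,(1/\bar\Omega-1)\sum_{j\le K}\Omega(P_{(j)}),
\end{equation}
with $\widehat k=0$ if there is none. The first $\widehat k$ features are rejected with weights $\omega_j=\Omega(P_j)$, and the others get weight zero. Theorem 3.3 of \cite{SQL} states that the expected share of the total weight falling on features that are null in every group is at most $q$. When $\Omega$ is an indicator, this is FDR control. The proof uses nothing about the votes except their validity.

To make the comparison as strong as possible, we define knockoffs broadly.

\begin{definition}\label{def:ko}
A vote is a knockoff vote if there is a randomized statistic $\Theta$ such that $W$ is a function of $\Theta$, the vector $\chi$ is uniform and independent of $\Theta$ under $\P_0$, and
\[
u_j=\bar u_j(\Theta)+\ell_j(\Theta)\chi_j,\qquad 1\le j\le p,
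\]
for some real functions $\bar u_j,\ell_j$.
\end{definition}

Since $d\P_\beta/d\P_0=\exp(\beta^\T u-\beta^\T G\beta/2)$, the bits of a knockoff vote are independent given $\Theta$ under every $\P_\beta$, with
\begin{equation}\label{eq:tanh}
\E_\beta(\chi_j\mid\Theta)=\tanh(\beta_j\ell_j).
\end{equation}
In particular, knockoff votes are valid.

The construction of \cite{BC15} takes $\widetilde X$ with $\widetilde X^\T\widetilde X=X^\T X$ and $X^\T\widetilde X=X^\T X-2\sigma^2\diag(d)$, which requires $d\in\mathcal D$. It sets $\widetilde u=\widetilde X^\T y/\sigma^2$ and reports the signs of statistics that are antisymmetric under the swaps $u_j\leftrightarrow\widetilde u_j$. Zeros are resolved by coin flips. We call these \emph{Barber--Cand\`es votes}. They satisfy Definition~\ref{def:ko}, with $\Theta$ consisting of the unordered pairs $\{u_j,\widetilde u_j\}$ and the products $\ell_j=\chi_j(u_j-\widetilde u_j)/2$. The definition also allows $d$ to be chosen from a part of the data, as in \cite{BC19}. It allows $\widetilde u$ to be drawn from any model-X sampler for the law $\N(0,G)$, Gaussian or not \cite{CFJL,BCJW}.

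For a Barber--Cand\`es vote, $(u_j-\widetilde u_j)/2\sim\N(d_j\beta_j,d_j)$. By \eqref{eq:tanh}, the absolute bias is largest when $\chi_j=\sgn(u_j-\widetilde u_j)$; see also \cite{LF}. Hence
\begin{equation}\label{eq:bc}
|b_j(\beta)|\le2\Phi(\sqrt{d_j}|\beta_j|)-1,\qquad c_j^2\le\frac2\pi d_j,
\end{equation}
with equality for that choice. The constant is the familiar efficiency of the sign test. Our benchmark is the following form of the Cram\'er--Rao inequality.

\begin{lemma}\label{lm:cr}
Every valid vote has $(c_1^2,\dots,c_p^2)\in\mathcal D$. If $m$ groups use the same design and the same valid vote, and $\beta=h/\sqrt m$, then $m^{-1/2}\sum_i\chi^i$ converges in law to $\N(\diag(c)h,I)$ as $m\to\infty$.
\end{lemma}

We also use a standard way of splitting Gaussian data (see e.g.\ \cite{RY}). For $0<\epsilon<1$ and an independent $\zeta\sim\N(0,\Sigma)$, the vectors
\begin{equation}\label{eq:split}
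\hb'=\hb+\sqrt{\tfrac{1-\epsilon}{\epsilon}}\,\zeta\sim\N\bigl(\beta,\tfrac1\epsilon\Sigma\bigr),\qquad
\hb''=\hb-\sqrt{\tfrac{\epsilon}{1-\epsilon}}\,\zeta\sim\N\bigl(\beta,\tfrac1{1-\epsilon}\Sigma\bigr)
\end{equation}
are independent. A valid vote computed from $\hb''$ remains valid if its tuning and $W$ depend on the \emph{pilot} $\hb'$.

\section{Generating the Votes}
For each feature, choose a probability measure $Q_j$ on $\R$ and a self-adjoint operator $O_j$ on the complex space $L^2(Q_j)$ with $\|O_j\|\le1$. We require $O_j$ to be \emph{imaginary}, meaning that it maps real functions to purely imaginary ones. With $Q=\bigotimes_jQ_j$, we also require
\[
Z=\int \exp(v^\T\Sigma v/2)\,Q(dv)<\infty .
\]

\begin{algorithm}[H]
\caption{Voting by the Born rule}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\hb$, $\Sigma$, and pairs $(Q_j,O_j)$ as above.
\STATE Form the unit vector $\psi(v)=Z^{-1/2}\exp\bigl(\frac14v^\T\Sigma v+\frac\ii2v^\T\hb\bigr)$ in $L^2(Q)=\bigotimes_jL^2(Q_j)$.
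\STATE Output $\chi=x\in\{-1,1\}^p$ with probability $\langle\psi,M_x\psi\rangle$, where $M_x=\bigotimes_j\frac12(I+x_jO_j)$.
\end{algorithmic}
\end{algorithm}

The operators $M_x$ are positive semidefinite and sum to the identity, so Step 2 defines a probability distribution. Although the formula comes from quantum measurement, the output is an ordinary randomized function of $\hb$. We take $W$ to be constant or to be computed from a pilot. Choosing $Q_j$ to be the point mass at zero and $O_j=0$ makes $\chi_j$ a fair coin. We do this whenever a parameter $d_j$ or $a_j$ below is zero.

\begin{theorem}\label{thm:valid}
The vote produced by Algorithm~\ref{alg} is valid.
\end{theorem}

The proof rests on one identity. Write $\proj f$ for the operator with kernel $f(v)\overline{f(v')}$. The proofs of all lemmas are in the Appendix.

\begin{lemma}\label{lm:key}
Let $\xi\sim\N(0,\Sigma)$, and define $f_j\in L^2(Q_j)$ by $f_j(v)=\exp((\xi_j+\ii\beta_j)v/2)$. Then
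\[
\E_\beta\,\proj\psi=\frac1Z\,\E_\xi\bigotimes_{j=1}^p\proj{f_j}.
\]
\end{lemma}

The coefficient $\frac14$ in $\psi$ is chosen for this purpose. It makes the coupling between features in $\psi$ combine with the correlated noise in $\hb$ to leave a mixture of products.

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
Multiplying the identity by $M_x$ and taking traces gives
\begin{equation}\label{eq:law}
\P_\beta(\chi=x)=\frac1Z\,\E_\xi\prod_{j=1}^p\frac{\|f_j\|^2+x_j\langle f_j,O_jf_j\rangle}2 .
\end{equation}
If $\beta_j=0$, then $f_j$ is real, so $\langle f_j,O_jf_j\rangle$ is purely imaginary. It is also real, because $O_j$ is self-adjoint. Hence it is zero, and \eqref{eq:law} does not depend on $x_j$.
\end{proof}

The norms $\|f_j\|$ do not depend on $\beta$, and $\E_\xi\prod_j\|f_j\|^2=Z$. Let $\E_*$ denote expectation after reweighting the law of $\xi$ by $Z^{-1}\prod_j\|f_j\|^2$. Then \eqref{eq:law} gives
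\begin{equation}\label{eq:bias}
b_j(\beta)=\E_*\frac{\langle f_j,O_jf_j\rangle}{\|f_j\|^2}.
\end{equation}
We now make two choices of $(Q_j,O_j)$. In both, the loss is governed by
\[
\tau_j(d)=d_j\bigl[(G-\diag(d))^{-1}\bigr]_{jj},\qquad\text{defined for }\diag(d)\prec G .
\]

\subsection{Detecting Weak Signals}
For $\tau\ge0$, put $\nu=\sqrt{1+\tau}$ and $r=(\nu-1)/(\nu+1)$. With $\|\cdot\|_1$ denoting the trace norm, define
\[
\eta(\tau)=(1+r)(1-r)^3\|B_r\|_1^2,\qquad
B_r=\begin{pmatrix}1&\sqrt2\,r&&\\&\sqrt3\,r^2&\sqrt4\,r^3&\\&&\sqrt5\,r^4&\ddots\\&&&\ddots\end{pmatrix}.
\]

\begin{theorem}\label{thm:slope}
If $d\in\R_+^p$ and $\diag(d)\prec G$, there is a valid vote with
\[
c_j^2=\eta(\tau_j(d))\,d_j\quad\text{for all }j,
\]
and $\eta(\tau)>2/\pi$ for every $\tau\ge0$. For every $d\in\mathcal D$, there is a valid vote with
\[
c_j^2\ge\bigl(1-\sqrt{2\delta(d)}\bigr)d_j\quad\text{for all }j .
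\]
\end{theorem}

Let $\varphi_\nu$ be the $\N(0,\nu^2)$ density and $\varphi=\varphi_1$. Let $C_\tau$ be the operator on $L^2(\R)$ with kernel
\[
C_\tau(x,x')=\frac\ii2(x-x')\,\varphi_\nu\Bigl(\frac{x+x'}2\Bigr)e^{-(x-x')^2/8}.
\]

\begin{lemma}\label{lm:reduce}
Take $Q_j=\N(0,d_j)$ with $\diag(d)\prec G$. Then $Z<\infty$. For $d_j>0$, identify $L^2(Q_j)$ with $L^2(\R)$ by $f\mapsto f(\sqrt{d_j}\,x)\sqrt{\varphi(x)}$. The operator $C_{\tau_j(d)}$ is of trace class, and $c_j=\sqrt{d_j}\,\tr(O_jC_{\tau_j(d)})$.
\end{lemma}

\begin{lemma}\label{lm:eta}
For every $\tau\ge0$, we have $\|C_\tau\|_1^2=\eta(\tau)>2/\pi$ and
\begin{equation}\label{eq:eta}
\eta(\tau)\ge(1+r)(1-r)^3\bigl[(1+\sqrt3\,r^2)^2+2r^2\bigr]\ge1-\tau/2 .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:slope}]
The operator $C_\tau$ is self-adjoint, and complex conjugation sends it to $-C_\tau$. Since $\sgn$ is real and odd, the same holds for $\sgn(C_\tau)$. Thus $O_j=\sgn(C_{\tau_j(d)})$ is allowed in Algorithm~\ref{alg}, and the two lemmas give the first claim.

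For nonzero $d\in\mathcal D$, put $\epsilon=\sqrt{\delta(d)/2}$ and apply the first claim to $(1-\epsilon)d$. Since $G-(1-\epsilon)\diag(d)\succeq\epsilon G$, we have $\tau_j((1-\epsilon)d)\le\delta(d)/\epsilon=2\epsilon$. By \eqref{eq:eta}, $c_j^2\ge(1-\epsilon)^2d_j\ge(1-2\epsilon)d_j$.
\end{proof}

The choice $O_j=\sgn(C_\tau)$ is Helstrom's optimal test between two nearby quantum states \cite{Hel}. The proof of Lemma~\ref{lm:eta} shows that another test, known in optics as homodyne detection, reproduces the bound \eqref{eq:bc} exactly. The advantage of the first test over the second is classical in quantum detection. Lemma~\ref{lm:key} makes it available for regression data.

\subsection{Detecting Strong Signals}
Fix $a\in\R^p$. Let $Q_j$ be uniform on $\{a_j,-a_j\}$, and let $(O_jf)(\pm a_j)=\pm\ii f(\mp a_j)$. We call the result the \emph{sine vote}. Here Step 2 needs no operators: it outputs $x$ with probability
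\[
2^{-p}\Bigl|\sum_{s\in\{-1,1\}^p}\sqrt{w(s)}\,\exp\Bigl(\frac\ii2\sum_js_j\bigl(a_j\hb_j-\tfrac\pi2x_j\bigr)\Bigr)\Bigr|^2,
\]
where $w$ is the Ising distribution proportional to $\exp(\frac12\sum_{j,l}a_ja_l\Sigma_{jl}s_js_l)$. Tuning $a$ with a pilot removes the periodicity and makes the vote two-sided. Put $F(x)=\sin(\min\{|x|,\pi/2\})$.

\begin{theorem}\label{thm:sine}
For every $d\in\mathcal D$, there is a valid vote such that, for all $\beta\in\R^p$ and all $j$,
\[
\bigl|b_j(\beta)-F(\sqrt{d_j}\,\beta_j)\bigr|\le4\,\delta(d)^{1/3}.
\]
\end{theorem}

\begin{lemma}\label{lm:sine}
Write $a^2=(a_j^2)_j$. If $\diag(a^2)\prec G$, the sine vote has $b_j(\beta)=\kappa_j\sin(a_j\beta_j)$, where $1-\tau_j(a^2)/2\le\kappa_j\le1$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sine}]
Let $\epsilon=\delta(d)^{1/3}$. We may assume $0<\epsilon<1$, since fair coins suffice otherwise. Split the data as in \eqref{eq:split}. Apply the sine vote to $\hb''$, whose precision matrix is $(1-\epsilon)G$, with
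\[
a_j=\sgn(\hb'_j)\min\Bigl\{(1-\epsilon)\sqrt{d_j},\ \frac{\pi}{2|\hb'_j|}\Bigr\}.
\]
This vote is valid. Since $(1-\epsilon)G-\diag(a^2)\succeq\epsilon(1-\epsilon)G$, Lemma~\ref{lm:sine} applies conditionally on $\hb'$ and gives $1-\kappa_j\le\delta(d)/(2\epsilon)=\epsilon^2/2$.

By construction, $\sin(a_j\hb'_j)=F((1-\epsilon)\sqrt{d_j}\,\hb'_j)$. Both $\sin$ and $F$ are $1$-Lipschitz, so
\[
\E_\beta\bigl|\sin(a_j\beta_j)-F((1-\epsilon)\sqrt{d_j}\,\beta_j)\bigr|\le2\sqrt{d_j}\,\E_\beta|\hb'_j-\beta_j|\le2\sqrt{\delta(d)/\epsilon}=2\epsilon .
\]
Finally, $F$ is concave and non-decreasing on $\R_+$ with $F(0)=0$, so $0\le F(x)-F((1-\epsilon)x)\le\epsilon$. The three errors sum to at most $4\epsilon$.
\end{proof}

\section{Separation from All Knockoffs}
One might suspect that the sine vote is a nonlinear knockoff vote written in an unusual way. The next inequality rules this out. For a set $S$ of features, let $\Delta_S=\beta_S^\T(\Sigma_{SS})^{-1}\beta_S$. Put $H(b)=(1+b)\log(1+b)+(1-b)\log(1-b)$. Both results of this section are proved in the Appendix.

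\begin{proposition}\label{prop:bell}
For all $\beta$ and $S$, every knockoff vote obeys
\begin{equation}\label{eq:bell}
\sum_{j\in S}b_j(\beta)\artanh b_j(\beta)\le\sum_{j\in S}\E_\beta\bigl[\beta_j\ell_j\tanh(\beta_j\ell_j)\bigr]\le\Delta_S .
\end{equation}
Every valid vote obeys $\sum_{j\in S}H(b_j(\beta))\le\Delta_S$.
\end{proposition}

As $b\to1$, the cost $b\artanh b$ diverges, whereas $H(b)\to2\log2$. Nearly infallible knockoff votes thus need unbounded information per feature, while other valid votes might not.

We call \eqref{eq:bell} a Bell-type inequality for the following reason. Under $\P_0$, regard $\chi_j$ as the setting and $u_j$ as the outcome of the $j$th party. Definition~\ref{def:ko} is then a local hidden variable model \cite{Bell}. By uniqueness of Laplace transforms, validity says only that each $\chi_j$ is a fair coin independent of $(\chi_{-j},u_{-j},W)$ under $\P_0$, which is a no-signaling condition \cite{PR}.

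To see the effect on discoveries, let every group have the \emph{one-factor design}
\begin{equation}\label{eq:factor}
\Sigma=(1-\rho)I+\rho\mathbf 1\mathbf 1^\T,\qquad0<\rho<1 .
\end{equation}
It arises when many treatments share one control. With $\rho=0.3$ it is also, up to scale, the population version of the correlated design in Section 5.2 of \cite{SQL}. Let the common signal equal $\mu>0$ on a set $S$ of size $k$ and zero elsewhere. The \emph{power} is $\E\,k^{-1}\sum_{j\in S}\omega_j$. The groups may share public coins independent of the data, in which case Definitions~\ref{def:valid} and~\ref{def:ko} are understood conditionally on them.

\begin{theorem}\label{thm:sep}
Fix $m\ge1$ and $\rho$. Let $p\to\infty$ with
\[
\frac k{\log p}\to\infty,\qquad\frac{m\mu^2}{\rho k}\to L\in(0,\infty),\qquad q\to0,\qquad qk^{1/3}\to\infty .
\]
\begin{enumerate}
\item[(a)] With any knockoff votes and any $\Gamma,\Omega$, even if chosen with knowledge of $\beta$, the power tends to $0$, whatever the value of $L$.
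\item[(b)] If $L>\pi^2/4$, there are valid votes of two bits per feature, together with a function $\Gamma$ and an indicator $\Omega$, for which the power tends to $1$. They depend on the signal only through $L$.
\item[(c)] If $L<2\log2$, the power stays bounded away from $1$ for any valid votes and any $\Gamma,\Omega$.
\end{enumerate}
\end{theorem}

The procedure in (b) has FDR at most $q$ for every signal and every $p$. By (c), the amplitude it needs is within a factor $1.34$ of the best possible. For $m=1$ its stopping rule is that of the knockoff+ filter, so the separation already occurs in a single study.

The theorem concerns the rule \eqref{eq:stop}. At these amplitudes, a test that does not go through fair coins, such as Bonferroni's, finds $S$ easily; compare \cite{LF}.

\section{Numerical Examples}
The numbers below are evaluations of the formulas above. No simulation is involved.

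\subsection{Savings in the Number of Groups}
Define the efficiency of a vote as $\min_jc_j^2/\lambda_{\min}(G)$. Every $d\in\mathcal D$ has $\min_jd_j\le\lambda_{\min}(G)$. So the efficiency is at most $1$ for valid votes, and the best Barber--Cand\`es vote has efficiency $2/\pi\approx0.637$.

Let $X$ have i.i.d.\ $\N(0,1/n)$ entries, with $\sigma=1$ and $p/n\to\gamma\in(0,1)$. The spectrum of $G$ converges to the Marchenko--Pastur law, and $\lambda_{\min}(G)\to\lambda_-=(1-\sqrt\gamma)^2$ \cite{BS}. Take $d_j\equiv t<\lambda_-$. By rotational invariance and concentration on the sphere, the diagonal entries of $(G-tI)^{-1}$ are uniformly close to their average. The Stieltjes transform of the limit law therefore gives, in probability and uniformly in $j$,
\[
\tau_j(d)\to\frac{1-\gamma-t-\sqrt{(1+\gamma-t)^2-4\gamma}}{2\gamma}.
\]
As $t\uparrow\lambda_-$, this tends to $\gamma^{-1/2}-1$. Since $\eta$ is continuous, Theorem~\ref{thm:slope} gives limiting efficiencies arbitrarily close to $\eta(\gamma^{-1/2}-1)$, which exceeds $2/\pi$ at every aspect ratio. By \eqref{eq:eta}, this value is above $0.86$ for $n=2p$ and above $0.80$ for $n=3p$, the ratio simulated in \cite{SQL}. In the latter case, Lemma~\ref{lm:cr} shows that the same limiting $p$-values are obtained with a fifth fewer groups.

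In the design \eqref{eq:factor}, the choice $d_j\equiv\lambda_{\min}(G)$ has $\delta(d)\le1/(\rho p)$, so the efficiency tends to $1$. For $p=500$ and $\rho=0.3$, taking $d_j\equiv0.97\lambda_{\min}(G)$ gives $\tau_j<0.07$ and an efficiency above $0.93$.

\subsection{Comparison at Larger Amplitudes}
Take $m=1$ in the model of Theorem~\ref{thm:sep}. Table~\ref{tab} shows the value of $L$ at which the average bias on $S$ can reach $b$. The first row follows from \eqref{eq:bc}, the constraint $\rho\sum_jd_j\le1$, and the concavity of $\Phi(\sqrt{\,\cdot\,})$. The third row uses the vote from part (b), and the other two follow from Proposition~\ref{prop:bell}.

\begin{table}[H]
\centering
\begin{tabular}{llcccc}
\toprule
Vote&Threshold for $L$&$b=0.5$&$0.9$&$0.99$&$b\to1$\\
\midrule
Barber--Cand\`es (necessary)&$\Phi^{-1}(\frac{1+b}2)^2$&0.455&2.71&6.63&$\infty$\\
Any knockoff (necessary)&$b\artanh b$&0.275&1.32&2.62&$\infty$\\
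Sine (sufficient)&$(\arcsin b)^2$&0.274&1.25&2.04&2.47\\
Any valid (necessary)&$H(b)$&0.262&0.99&1.32&1.39\\
\bottomrule
\end{tabular}
\caption{Signal strength needed for average bias $b$ in the one-factor design.}\label{tab}
\end{table}

\section{Discussion}
Independent symmetric null signs do not characterize knockoffs, and the larger class contains more accurate votes. They can be used in knockoff aggregation with no change at the center and no extra communication.

The gain has costs. Barber--Cand\`es knockoffs do not need $\sigma$, and we do not know whether Algorithm~\ref{alg} has an exact analogue for unknown variance. Knockoffs also supply ordering statistics for free, whereas ours use a pilot that takes a fraction $\epsilon$ of the information. The efficiencies in Section 5.1 therefore compare the $p$-values alone. Finally, we have no polynomial-time sampler for general designs. In the design \eqref{eq:factor}, $\psi$ is a one-dimensional Gaussian mixture of product functions. Each marginal probability in Step 2 is then a double integral of a product of $p$ one-feature terms, and the bits can be drawn one at a time.

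Two constants remain open: the best slopes when $\delta(d)$ is not small, and the exact threshold between $2\log2$ and $\pi^2/4$. We have also kept to exact symmetry. Null votes that are conditionally biased toward $-1$ form a larger class, which we have not studied here.

\begin{thebibliography}{99}
\bibitem{BS} Z.~Bai and J.~W. Silverstein. \emph{Spectral Analysis of Large Dimensional Random Matrices}. Springer, 2nd edition, 2010.
\bibitem{BC15} R.~F. Barber and E.~J. Cand\`es. Controlling the false discovery rate via knockoffs. \emph{Ann. Statist.}, 43:2055--2085, 2015.
\bibitem{BC19} R.~F. Barber and E.~J. Cand\`es. A knockoff filter for high-dimensional selective inference. \emph{Ann. Statist.}, 47:2504--2537, 2019.
\bibitem{Bar} V.~Bargmann. On a Hilbert space of analytic functions and an associated integral transform, Part I. \emph{Comm. Pure Appl. Math.}, 14:187--214, 1961.
\bibitem{BCJW} S.~Bates, E.~Cand\`es, L.~Janson, and W.~Wang. Metropolized knockoff sampling. \emph{J. Amer. Statist. Assoc.}, 116:1413--1427, 2021.
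\bibitem{Bell} J.~S. Bell. On the Einstein Podolsky Rosen paradox. \emph{Physics}, 1:195--200, 1964.
\bibitem{BH} Y.~Benjamini and Y.~Hochberg. Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. R. Stat. Soc. B}, 57:289--300, 1995.
\bibitem{BL} H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.}, 22:366--389, 1976.
\bibitem{CFJL} E.~Cand\`es, Y.~Fan, L.~Janson, and J.~Lv. Panning for gold: `model-X' knockoffs for high dimensional controlled variable selection. \emph{J. R. Stat. Soc. B}, 80:551--577, 2018.
\bibitem{Hel} C.~W. Helstrom. \emph{Quantum Detection and Estimation Theory}. Academic Press, 1976.
\bibitem{KR} E.~Katsevich and A.~Ramdas. On the power of conditional independence testing under model-X. arXiv:2005.05506, 2020.
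\bibitem{LF} X.~Li and W.~Fithian. Whiteout: when do fixed-X knockoffs fail? arXiv:2107.06388, 2021.
\bibitem{PR} S.~Popescu and D.~Rohrlich. Quantum nonlocality as an axiom. \emph{Found. Phys.}, 24:379--385, 1994.
\bibitem{RY} D.~G. Rasines and G.~A. Young. Splitting strategies for post-selection inference. \emph{Biometrika}, 110:597--614, 2023.
\bibitem{SF} A.~Spector and W.~Fithian. Asymptotically optimal knockoff statistics via the masked likelihood ratio. arXiv:2212.08766, 2022.
\bibitem{SJ} A.~Spector and L.~Janson. Powerful knockoffs via minimizing reconstructability. \emph{Ann. Statist.}, 50:252--276, 2022.
\bibitem{SQL} W.~Su, J.~Qian, and L.~Liu. Communication-efficient false discovery rate control via knockoff aggregation. arXiv:1506.05446, 2015.
\bibitem{WW} R.~F. Werner and M.~M. Wolf. Bound entangled Gaussian states. \emph{Phys. Rev. Lett.}, 86:3658--3661, 2001.
\end{thebibliography}

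\appendix
\section{Technical Proofs}

\begin{proof}[Proof of Lemma~\ref{lm:cr}]
The function $b_j(\beta)=\E_0[\chi_j\exp(\beta^\T u-\beta^\T G\beta/2)]$ is smooth, with gradient $\E_0[\chi_ju]$ at zero. It vanishes on the hyperplane $\beta_j=0$, so $\E_0[u\chi^\T]=\diag(c)$. Under $\P_0$, the vector $\chi$ is uniform. Hence $u-\diag(c)\chi$ has covariance $G-\diag(c)^2$, which must be positive semidefinite.

At $\beta=h/\sqrt m$, the mean of $\chi$ is $\diag(c)h/\sqrt m+o(m^{-1/2})$ and its covariance tends to $I$. The central limit theorem for bounded triangular arrays gives the second claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:key}]
Since $Z<\infty$ and $\Sigma\succ0$, each $Q_j$ has all exponential moments, so $f_j\in L^2(Q_j)$. Both expectations converge in trace norm, because $\|\psi\|=1$ and
\[
\E_\xi\prod_j\|f_j\|^2=\int\E_\xi\, e^{\xi^\T v}\,Q(dv)=Z .
\]
It is thus enough to compare kernels. Write $[v]=v^\T\Sigma v$. By the formula for the characteristic function of $\hb$, the left side has kernel
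\[
Z^{-1}\exp\Bigl(\tfrac14[v]+\tfrac14[v']-\tfrac18[v-v']+\tfrac\ii2(v-v')^\T\beta\Bigr).
\]
By the formula for the moment generating function of $\xi$, the right side has kernel
\[
Z^{-1}\exp\Bigl(\tfrac18[v+v']+\tfrac\ii2(v-v')^\T\beta\Bigr).
\]
These agree by the parallelogram law $[v+v']+[v-v']=2[v]+2[v']$.
\end{proof}

The same calculation underlies the Segal--Bargmann isometry \cite{Bar}. For Gaussian $Q_j$, the conclusion is an instance of the decomposition of separable Gaussian states in \cite{WW}.

\begin{proof}[Proof of Lemma~\ref{lm:reduce}]
Here $\|f_j\|^2=e^{d_j\xi_j^2/2}$. Hence $Z=\E_\xi\prod_j\|f_j\|^2$ is finite, and $\xi\sim\N(0,(G-\diag(d))^{-1})$ under $\E_*$. The identification in the statement is unitary and preserves real functions. It sends $f_j/\|f_j\|$ to
\[
g_t(x)=\sqrt{\varphi(x-\theta)}\,e^{\ii tx/2},\qquad t=\sqrt{d_j}\,\beta_j,\qquad\theta=\sqrt{d_j}\,\xi_j\sim\N(0,\tau),
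\]
where $\tau=\tau_j(d)$. By \eqref{eq:bias}, $b_j(\beta)=\tr(O_jR_t)$ with $R_t=\E_*\proj{g_t}$. The identity
\begin{equation}\label{eq:mid}
\sqrt{\varphi(x-\theta)\varphi(x'-\theta)}=\varphi\Bigl(\frac{x+x'}2-\theta\Bigr)e^{-(x-x')^2/8}
\end{equation}
gives
\[
R_t(x,x')=\varphi_\nu\Bigl(\frac{x+x'}2\Bigr)e^{-(x-x')^2/8}\,e^{\ii t(x-x')/2}.
\]
Since $\|\partial_tg_t\|=\frac12\sqrt{1+\theta^2}$ is integrable, $R_t$ is differentiable in trace norm. Its derivative at zero is $C_\tau$, and the formula for $c_j$ follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:eta}]
Keep the notation $g_t,R_t$ of the last proof. Let $h_0,h_1,\dots$ be the orthonormal Hermite functions, scaled so that $h_0^2$ is the $\N(0,\nu)$ density. They satisfy
\[
xh_l=\sqrt\nu\,\bigl(\sqrt{l+1}\,h_{l+1}+\sqrt l\,h_{l-1}\bigr).
\]
Since $\nu=(1+r)/(1-r)$, Mehler's formula reads
\[
(1-r)\sum_{l\ge0}r^lh_l(x)h_l(x')=\varphi_\nu\Bigl(\frac{x+x'}2\Bigr)e^{-(x-x')^2/8}=R_0(x,x').
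\]
Now $C_\tau=\frac\ii2(xR_0-R_0x)$. Its only nonzero matrix entries are therefore
\[
\langle h_{l+1},C_\tau h_l\rangle=\frac\ii2\sqrt\nu\,(1-r)^2\sqrt{l+1}\,r^l
\]
and their conjugates. Replace $h_l$ by $\ii^lh_l$ and list the odd indices before the even ones. Then $C_\tau$ becomes
\[
\frac12\sqrt\nu\,(1-r)^2\begin{pmatrix}0&B_r\\B_r^\T&0\end{pmatrix},
\]
so $\|C_\tau\|_1^2=\nu(1-r)^4\|B_r\|_1^2=\eta(\tau)$.

The trace norm of $B_r$ is at least that of its top left $2\times2$ block $B$, and
\[
\|B\|_1^2=\|B\|_F^2+2|\det B|=(1+\sqrt3\,r^2)^2+2r^2 .
\]
Also $(1+r)(1-r)^3=1-2r+2r^3-r^4\ge1-2r$, and $r=\tau/(1+\nu)^2\le\tau/4$. This proves \eqref{eq:eta}.

For the strict inequality, apply the unitary map $g\mapsto(4\pi)^{-1/2}\int e^{-\ii wx/2}g(x)\,dx$, and denote transformed operators by hats. The map sends $g_t$ to $\sqrt{\varphi(w-t)}\,e^{-\ii\theta(w-t)/2}$. Let $V$ be multiplication by $\sgn(w)$. Then $\tr(V\widehat R_t)=2\Phi(t)-1$, and differentiating gives
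\[
\sqrt{2/\pi}=\tr(V\widehat C_\tau)\le\|C_\tau\|_1 .
\]
Suppose equality held, and expand $\widehat C_\tau$ in orthonormal eigenvectors. Each eigenvector $f$ with eigenvalue $\lambda\ne0$ would have $\langle f,Vf\rangle=\sgn\lambda$, and hence $Vf=\pm f$. So $V$ would commute with $\widehat C_\tau$, whose kernel would then vanish almost everywhere on $\{w>0>w'\}$. But by \eqref{eq:mid} this kernel is
\[
\frac{w+w'}2\,\varphi\Bigl(\frac{w+w'}2\Bigr)e^{-\nu^2(w-w')^2/8},
\]
which vanishes only on a line.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:sine}]
Direct calculation gives
\[
\|f_j\|^2=\cosh(a_j\xi_j),\qquad\langle f_j,O_jf_j\rangle=\frac\ii2\bigl(e^{-\ii a_j\beta_j}-e^{\ii a_j\beta_j}\bigr)=\sin(a_j\beta_j).
\]
By \eqref{eq:bias}, $b_j(\beta)=\kappa_j\sin(a_j\beta_j)$ with $\kappa_j=\E_*[1/\cosh(a_j\xi_j)]\le1$. Under $\E_*$, the vector $\xi$ has an even density proportional to $e^{-U}$, where
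\[
U(\xi)=\tfrac12\xi^\T G\xi-\sum_l\log\cosh(a_l\xi_l),\qquad\nabla^2U\succeq G-\diag(a^2).
\]
The Brascamp--Lieb inequality \cite{BL} says that if $\nabla^2U\succeq A\succ0$ everywhere, then the covariance is at most $A^{-1}$. Hence $\E_*a_j^2\xi_j^2\le\tau_j(a^2)$. The bound $1/\cosh x\ge1-x^2/2$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bell}]
Let $h=\Sigma_{\cdot S}(\Sigma_{SS})^{-1}\beta_S$, so that $h_S=\beta_S$ and $h^\T Gh=\Delta_S$. The Kullback--Leibler divergence is $\mathrm{KL}(\P_\beta\,\|\,\P_{\beta-th})=t^2\Delta_S/2$, and it can only decrease on passing to a randomized statistic.

For a knockoff vote, take $t=2$ and the statistic $(\Theta,\chi)$. Given $\Theta$, the bits are independent under both laws. For $j\in S$, their conditional means are $\pm\tanh(\beta_j\ell_j)$ by \eqref{eq:tanh}. The divergence between these two coins is $2\beta_j\ell_j\tanh(\beta_j\ell_j)$. The chain rule gives the second inequality in \eqref{eq:bell}. The first is Jensen's inequality for the convex function $b\artanh b$.

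For a valid vote, take $t=1$ and the statistic $\chi_S$, which is uniform under $\P_{\beta-h}$. By subadditivity of entropy, the divergence of its law under $\P_\beta$ from the uniform law is at least $\sum_{j\in S}H(b_j(\beta))/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
Here $m\Delta_S=mk\mu^2/(1-\rho+\rho k)=(L+o(1))k$. In (a) and (c) we condition on the public coins. The bounds do not depend on their values.

(a) Fix $\epsilon,M>0$. Call a feature \emph{heavy} if $|\beta_j\ell_j^i|>M$ for some group $i$. Heavy features lie in $S$. By \eqref{eq:bell} and Markov's inequality, the probability that more than $\epsilon k/2$ features are heavy is at most $(2L+o(1))/(\epsilon M\tanh M)$.

Condition on $\Theta^1,\dots,\Theta^m$, and suppose that at most $\epsilon k/2$ features are heavy. The ordering is now fixed, and the indicators $I_j=\mathbf 1\{N_j=0\}$ are independent. By \eqref{eq:tanh}, $I_j$ has mean at least $\alpha=(1+e^{2M})^{-m}$ unless $j$ is heavy. For $K\ge\epsilon k$, the sum $\sum_{j\le K}I_{(j)}$ thus has mean at least $\alpha K/2$. By Hoeffding's inequality, it exceeds $\alpha K/4$ for all such $K$, except with probability at most $\sum_{K\ge\epsilon k}e^{-\alpha^2K/8}=o(1)$.

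On the other hand, $I_j=1$ forces $\Omega(P_j)=\Omega(1)=0$. Monotonicity of $\Omega$ gives $\bar\Omega\ge P_j\Omega(P_j)\ge2^{-m}\Omega(P_j)$. So \eqref{eq:stop} implies $\sum_{j\le K}I_{(j)}\le2^mqK$, and $2^mq<\alpha/4$ eventually. Therefore
\[
\limsup\P(\widehat k\ge\epsilon k)\le\frac{2L}{\epsilon M\tanh M}.
\]
Letting $M\to\infty$ shows that $\widehat k/k\to0$ in probability. The power is at most $\E\min\{1,\widehat k/k\}$, which tends to zero.

(b) Fix $\epsilon>0$ with $(1-\epsilon)L>\pi^2/4$. Use the public coins to assign each feature independently to a uniformly chosen group. Group $i$ splits its data as in \eqref{eq:split} and sets
\[
\widehat S^i=\bigl\{j:|\hb'_j|>2\sqrt{(\log p)/\epsilon}\bigr\},\qquad W^i_j=\mathbf 1\{j\in\widehat S^i\}.
\]
Let $T^i$ consist of the members of $\widehat S^i$ assigned to group $i$. Put $d_j=(1-\epsilon)/(1+\rho|T^i|)$ for $j\in T^i$, and $d_j=0$ otherwise. The block of $\Sigma$ indexed by $T^i$ has norm at most $1+\rho|T^i|$, so $\diag(d)\preceq(1-\epsilon)G$. The group applies the vote of Theorem~\ref{thm:sine} to $\hb''$, whose covariance is $\Sigma/(1-\epsilon)$. For this covariance, $\delta(d)\le1/(1+\rho|T^i|)$. The resulting vote is valid.

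Since $\mu^2/\log p\to\infty$, the Gaussian tail bound and Chebyshev's inequality show that, with probability tending to one, $\widehat S^i=S$ and $\bigl||T^i|-k/m\bigr|\le k^{2/3}$ for all $i$. Condition on pilots and public coins for which this holds. For $j\in T^i$ we then have $d_j\mu^2\to(1-\epsilon)L$, so $F(\sqrt{d_j}\mu)=1$ for large $p$. By Theorem~\ref{thm:sine}, each $j\in S$ receives $+1$ from its own group with probability $1-O(k^{-1/3})$. Hence $N=\#\{j\in S:N_j=0\}$ has mean $O(k^{2/3})=o(qk)$.

Take $\Gamma=\max$ and $\Omega(x)=\mathbf 1\{x\le1-2^{-m}\}$. The features in $S$ come first, and $\Omega(P_j)=\mathbf 1\{N_j\ge1\}$. At $K=k$, condition \eqref{eq:stop} reads
\[
1+N\le\frac{q(k-N)}{2^m-1},
\]
which holds with probability tending to one. On this event, $k-N$ members of $S$ are rejected. So the power tends to one.

(c) Choose $b_0\in(0,1)$ with $H(b_0)>L$, and let $b^i_j$ be the bias of group $i$ on feature $j$. Proposition~\ref{prop:bell} gives $\sum_i\sum_{j\in S}H(b^i_j)\le(L+o(1))k$. So at least $(1-L/H(b_0)-o(1))k$ members of $S$ have $b^i_j<b_0$ for every $i$. The groups are independent, so each of these features has $N_j=0$, and hence weight zero, with probability at least $((1-b_0)/2)^m$.
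\end{proof}

\end{document}
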